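\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm,algpseudocode,caption,enumitem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\localalg}{\texttt{LocalHKPR}}
\newcommand{\randalg}{\texttt{RandomHKPR}}
\newcommand{\clusteralg}{\texttt{SmallCluster}}

\begin{document}
\mainmatter
\title{Localizing Heat Kernel Pagerank and a Local Clustering Algorithm
with a Fourth-Root Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Localizing Heat Kernel Pagerank}
\institute{}
\maketitle

\begin{abstract}
Suppose that a graph contains a set $S$ of volume at most $\varsigma$ and
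Cheeger ratio at most $\phi$.  Since the work of Andersen, Chung and Lang, the
best Cheeger ratio guaranteed by an efficient local algorithm with output volume
$O(\varsigma)$ has been $O(\sqrt{\phi}\,\log^{1/2}\varsigma)$.  We improve this
to $O(\sqrt{\phi}\,\log^{1/4}\varsigma)$, with output volume at most
$(1+\delta)\varsigma$ for any fixed $\delta>0$.  The algorithm succeeds from
seeds that make up half of the volume of $S$.  It uses one approximate PageRank
computation and $\varsigma^{1+o(1)}$ further operations.

The guarantee appears to be new even for polynomial-time algorithms that read the
whole graph.  The same argument gives a bicriteria
$O(\sqrt{\log\varsigma})$-approximation of the spectral profile.  The proof shows
that when a sweep over heat kernel pagerank fails, the diffusion has already
enclosed a nearly optimal set in a region of volume
$\varsigma e^{O(\sqrt{\log\varsigma})}$.  Heat kernel pagerank with a Gaussian
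preference vector then finds a small cluster in that region.
\end{abstract}

\section{Introduction}

A cluster in a large network is a set of vertices with few edges to the rest of
the network.  Often only one cluster is wanted, such as a community around a given
person or a functional module around a given protein.  A local clustering
algorithm starts from such a seed vertex and spends time governed by the size of
the cluster, however large the network may be.

The usual analysis supposes that the seed is a typical vertex of an unknown set
$S$ with volume at most $\varsigma$ and Cheeger ratio at most $\phi$.  An
algorithm is then judged by the Cheeger ratio of its output, the volume of its
output, and its running time.  The running time is now almost optimal.  The first
two measures remain in conflict.  Known algorithms reach the ratio $O(\sqrt\phi)$
of Cheeger's inequality only by letting the volume grow to
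$\varsigma^{1+\epsilon}$, and they keep the volume at $O(\varsigma)$ only by
losing a factor $\sqrt{\log\varsigma}$ in the ratio.  Here we replace this loss by
its square root.

\subsection{Previous work}

\paragraph{Heat kernel pagerank.}
Chung~\cite{chung07,chung09} introduced heat kernel pagerank and related it to
local cuts.  Our starting point is the paper of Chung and Simpson~\cite{cs}.
Their main theorem states that a sweep over an approximate heat kernel pagerank
vector finds a set of volume at most $2\varsigma$ and Cheeger ratio at most
$\sqrt{8\phi}$, in time independent of $\varsigma$.

That statement needs two qualifications.  First, the sweep theorem on which it
rests assumes that the Cheeger ratio $\Phi$ of the sweep satisfies
$\Phi^2\le(4/t)\log2$, where $t\ge\phi^{-1}\log 2$.  This assumption already
implies the conclusion.  Without it, a polynomial-time guarantee of volume
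$O(\varsigma)$ and ratio $O(\sqrt\phi)$ would refute the Small-Set Expansion
Hypothesis~\cite{rs}; see the concluding remarks of~\cite{kl}.  Second, in a
graph of bounded degree it takes time $\Omega(\varsigma)$ to list a set of volume
$\Omega(\varsigma)$.  We therefore keep their setting and their upper bound on
the volume, drop the assumption, and compare with the unconditional results below.

\paragraph{Local clustering.}
The subject begins with Spielman and Teng~\cite{st13}.  Andersen, Chung and
Lang~\cite{acl} used PageRank to obtain Cheeger ratio
$O(\sqrt{\phi\log\varsigma})$.  The running time was reduced by Andersen and
Peres~\cite{ap}, and new time bounds for PageRank were given
in~\cite{wy,cwy,zhou}.  Li, Xu, Yang and Zhou~\cite{lxyz} reach time
$\varsigma^{1+o(1)}$, with no dependence on $\phi$, in a model with idealized
linear solves.  None of these later results improves the Cheeger ratio.  Oveis
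Gharan and Trevisan~\cite{ot} and Kwok and Lau~\cite{kl} obtain ratio
$O(\sqrt{\phi/\epsilon})$ with volume $O(\varsigma^{1+\epsilon})$.  For volume
$O(\varsigma)$ this is again $O(\sqrt{\phi\log\varsigma})$.  Better ratios are
known when $S$ is well connected internally~\cite{zlm,oz}, which we do not assume.

\paragraph{Small-set expansion.}
Raghavendra, Steurer and Tetali~\cite{rst} use a semidefinite program on the whole
graph to find a set of volume $O(\varsigma)$ and ratio
$O(\sqrt{\phi\log(\vol(G)/\varsigma)})$.  They obtain this from a bicriteria
$O(\log(\vol(G)/\varsigma))$-approximation of the spectral profile.  The global
algorithms of~\cite{racke,bansal,alls} have guarantees that are linear in $\phi$,
with a logarithmic factor, and are preferable for very small $\phi$.  When
$\varsigma=\sqrt{\vol(G)}$, say, all of these bounds for volume $O(\varsigma)$
become trivial once $\phi$ is of order $1/\log\varsigma$.

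\subsection{Our contributions}

Fix $\delta\in(0,1]$.  Let $S$ be any set with
$\vol(S)\le\varsigma\le\vol(G)/4$ and $\Phi(S)\le\phi$.  From seeds that make up
at least half of the volume of $S$, our algorithm finds with probability at least
$9/10$ a set $T$ with
\[
\vol(T)\le(1+\delta)\varsigma
\qquad\text{and}\qquad
\Phi(T)=O\big(\sqrt\phi\,\log^{1/4}\varsigma\big).
\]
This is Theorem~\ref{thm:main}.  The bound is nontrivial for $\phi$ up to order
$1/\sqrt{\log\varsigma}$.  Table~\ref{table:summary} compares it with earlier
results.

\begin{table}
\centering
\begin{tabular}{c|c|c|c}\hline
Algorithm & Cheeger ratio & Volume & Time\\\hline
\cite{acl} & $O(\phi^{1/2}\log^{1/2}\varsigma)$ & $O(\varsigma)$
  & $\varsigma\phi^{-1}\polylog n$\\
\cite{ap} & $O(\phi^{1/2}\log^{1/2}n)$ & $O(\varsigma)$
  & $\varsigma\phi^{-1/2}\polylog n$\\
\cite{ot} & $O(\phi^{1/2}\epsilon^{-1/2})$ & $O(\varsigma^{1+\epsilon})$
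  & $\varsigma^{1+2\epsilon}\phi^{-1/2}\polylog n$\\
\cite{lxyz} & $O(\phi^{1/2}\log^{1/2}\varsigma)$ & $O(\varsigma)$
  & $\varsigma^{1+o(1)}$ $(\dagger)$\\
\cite{rst} (global) & $O(\phi^{1/2}\log^{1/2}(\vol(G)/\varsigma))$
  & $O(\varsigma)$ & $n^{O(1)}$\\
This paper & $O(\phi^{1/2}\log^{1/4}\varsigma)$ & $(1+\delta)\varsigma$
  & $\varsigma^{1+o(1)}\phi^{-1}$, or $\varsigma^{1+o(1)}$ $(\dagger)$\\\hline
\end{tabular}
\caption{Guarantees for an arbitrary target set.  Entries marked $(\dagger)$ are
in the cost model of~\cite{lxyz}, described in Section~\ref{sec:hk}.}
\label{table:summary}
\end{table}

The proof has three parts.
\begin{enumerate}[label={(\arabic*)}]
\item We prove a dichotomy for heat kernel pagerank, with a parameter $\kappa$.
Either a sweep finds a set of the desired volume and ratio $O(\sqrt{\kappa\phi})$,
or the explored region $U$ contains a subset of $S$ with Dirichlet eigenvalue
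$O(\phi)$.  The volume of $U$ is at most $B\varsigma$, where $B$ is roughly
$\varsigma^{6/\kappa}$.  The point is that the second alternative loses no factor
of $\kappa$.
\item In the second case, we show that sweeps over smoothed Gaussian noise on $U$
find a set of the desired volume and ratio $O(\sqrt{\phi\log B})$.  This takes
time $\varsigma B^{O(1)}$ and uses no semidefinite program.
\item The two losses $\kappa$ and $\log B$ balance at
$\kappa\approx\sqrt{\log\varsigma}$.  This gives the clustering theorem, and also
a bicriteria $O(\sqrt{\log\varsigma})$-approximation of the spectral profile.
\end{enumerate}

Several ingredients come from elsewhere.  The bound on the probability of staying
in $S$ is that of Oveis Gharan and Trevisan~\cite{ot}, adapted to resolvents.
Extracting a small set from slow decay of the $\ell_2$ norm follows Arora, Barak
and Steurer~\cite{abs} and O'Donnell and Witmer~\cite{ow}.  Gaussian rounding with
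a loss of $\log B$ is the idea of~\cite{rst}, and its use with spectral embeddings
and their isotropy goes back to~\cite{lrtv,lot}.  High moments of functions in the
low eigenspace were related to small sets in~\cite{bbhksz}.  What we add is the
dichotomy, a fast form of the rounding, and their combination.

We do not reach the ratio $O(\sqrt\phi)$.  Also, the output need not contain the
seed or overlap $S$, and we prove no lower bound on its volume.  As
in~\cite{lxyz}, time is measured against the target volume $\varsigma$.  The
results are asymptotic, and we report no experiments.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and states the outside results that we
use.  Section~\ref{sec:local} proves the dichotomy.  Section~\ref{sec:cuts}
analyzes the Gaussian preference vector, and Section~\ref{sec:alg} assembles the
clustering algorithm and draws two corollaries.

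\section{Preliminaries}
\label{sec:prelim}

Throughout, $G=(V,E)$ is a simple undirected graph with $n$ vertices, $m$ edges
and no isolated vertices.  We write $d_v$ for the degree of $v$,
$\vol(S)=\sum_{v\in S}d_v$, and $\partial(S)$ for the set of edges with exactly
one end in $S$.  The \emph{Cheeger ratio} of $S$ is
\[
\Phi(S)=\frac{|\partial(S)|}{\min(\vol(S),\vol(V\setminus S))}.
\]
Degree queries, neighbor queries, arithmetic operations and Gaussian samples have
unit cost.  Logarithms are natural.  We assume $2\le\varsigma\le\vol(G)/4$, so
that $\Phi(T)=|\partial(T)|/\vol(T)$ whenever $0<\vol(T)\le2\varsigma$.  The
number $\delta\in(0,1]$ is fixed, and implied constants may depend on it.

For functions $f,g:V\to\mathbb{R}$ we set
\[
\langle f,g\rangle=\sum_vd_vf(v)g(v),\qquad
\|f\|^2=\langle f,f\rangle,\qquad
\|f\|_1=\sum_vd_v|f(v)|.
\]
Let $(Pf)(v)=d_v^{-1}\sum_{w\sim v}f(w)$ and $\Delta=I-P$.  The operator $\Delta$
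is self-adjoint, its spectrum lies in $[0,2]$, and
\[
\En(f):=\langle f,\Delta f\rangle=\sum_{\{v,w\}\in E}(f(v)-f(w))^2 .
\]
For $W\subseteq V$, let $P_W$ and $\Delta_W$ be the principal submatrices indexed
by $W$.  Functions on $W$ are extended by zero.  An operator indexed by $W$ acts
on a function on $V$ by first restricting it to $W$.  The \emph{Dirichlet
eigenvalue} $\lambda_W$ is the least eigenvalue of $\Delta_W$.  It equals the
minimum of $\En(f)/\|f\|^2$ over nonzero $f$ supported in $W$.

\subsection{A Cheeger inequality for concentrated functions}

A \emph{sweep} over a function $F\ge0$ sorts its support by decreasing value and
examines the initial \emph{segments} of this order.

\begin{definition}
A nonzero function $F\ge0$ is \emph{$(a,r)$-concentrated} if
$\|F\|_1^2\le a\|F\|^2$ and $\En(F)\le r\|F\|^2$.
\end{definition}

The following truncation argument is standard; compare~\cite{gmt,abs}.

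\begin{lemma}\label{lem:sweep}
If $F$ is $((1+\delta/2)\varsigma,r)$-concentrated, then it has nonempty segments
$T\subseteq T'$ with
\[
\vol(T')\le(1+\delta)\varsigma,\qquad
\lambda_{T'}\le16r/\delta^2,\qquad
\Phi(T)\le(4/\delta)\sqrt{2r}.
\]
\end{lemma}

\begin{proof}
Put $\tau=\|F\|_1/((1+\delta)\varsigma)$, $T'=\{F>\tau\}$ and $g=\max(F-\tau,0)$.
Markov's inequality bounds $\vol(T')$.  Also
\[
\|F\|\,\|g\|\ge\langle F,g\rangle\ge\|F\|^2-\tau\|F\|_1
\ge\Big(1-\frac{1+\delta/2}{1+\delta}\Big)\|F\|^2\ge\frac\delta4\|F\|^2 .
\]
Since $\En(g)\le\En(F)$, we get $\En(g)\le16r\delta^{-2}\|g\|^2$, which bounds
$\lambda_{T'}$.  The sets $T_s=\{g^2>s\}$ satisfy
$\int_0^\infty\vol(T_s)\,ds=\|g\|^2$.  By Cauchy--Schwarz,
\[
\int_0^\infty|\partial(T_s)|\,ds=\sum_{\{v,w\}\in E}|g(v)^2-g(w)^2|
\le\sqrt{2\En(g)}\,\|g\| .
\]
Hence some nonempty $T_s$ has
$|\partial(T_s)|/\vol(T_s)\le\sqrt{2\En(g)}/\|g\|$.
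\qed\end{proof}

\subsection{Heat kernel pagerank and PageRank}
\label{sec:hk}

For a seed $u$, let $x_u$ equal $1/d_u$ at $u$ and $0$ elsewhere.  The heat kernel
pagerank $\rho_{t,u}$, and the PageRank $\pr_{\alpha,u}$ with jumping constant
$\alpha=\lambda/(1+\lambda)$, are the probability vectors given by
\[
\frac{\rho_{t,u}(v)}{d_v}=\big(e^{-t\Delta}x_u\big)(v),\qquad
\frac{\pr_{\alpha,u}(v)}{d_v}=\big(\lambda(\lambda+\Delta)^{-1}x_u\big)(v).
\]
It is convenient to average over the temperature $t$.  For a rate $\beta>0$, let
\begin{equation}\label{eq:resolvent}
R_W=\int_0^\infty\beta e^{-\beta t}e^{-t\Delta_W}\,dt
=\beta(\beta+\Delta_W)^{-1}
=\frac{\beta}{1+\beta}\sum_{k\ge0}\frac{P_W^k}{(1+\beta)^k}.
\end{equation}
Thus $R_W^jx_u$ is the degree-normalized heat kernel pagerank of the walk killed
on leaving $W$, averaged over a Gamma-distributed temperature of mean $j/\beta$.

On functions supported in $W$, the operator $R_W$ is a positive definite
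contraction.  By the series in (\ref{eq:resolvent}), its entries are nonnegative
and nondecreasing in $W$, and $R_W\one\le\one$.  In particular, for $j\ge1$,
\begin{equation}\label{eq:mass}
\|R_W^jx_u\|_1=\langle\one,R_W^jx_u\rangle=(R_W^j\one)(u)\le1 .
\end{equation}

We use the following algorithmic results without proof.

\begin{lemma}[\cite{acl,lxyz}]\label{lem:pagerank}
Given $u$ and $\alpha,\epsilon\in(0,1)$, a sparse vector $\widehat\pr$ with
$|\widehat\pr(v)-\pr_{\alpha,u}(v)|\le\epsilon d_v$ for all $v$ can be computed
\begin{enumerate}[label={\rm(\alph*)}]
\item in time $O(1/(\alpha\epsilon))$, by the push algorithm of~\cite{acl};
\item with expected work $\epsilon^{-1-o(1)}$, independent of $\alpha$, in the
model where a symmetric diagonally dominant system is solved exactly at nearly
linear cost~\cite[Theorem~1.2]{lxyz}.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{st14}]\label{lem:solver}
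Let $A$ be a positive definite, symmetric, diagonally dominant matrix with $s$
nonzero entries.  Given $y$ and $\zeta\in(0,1/2)$, one can compute $\tilde x$ with
$\|\tilde x-A^{-1}y\|_A\le\zeta\|A^{-1}y\|_A$ in expected time
$s\polylog(s)\log(1/\zeta)$.  Here $\|x\|_A^2=x^{T}Ax$.
\end{lemma}

\section{Localizing Heat Kernel Pagerank}
\label{sec:local}

Let $\ell=\max(4,\lceil\log\varsigma\rceil)$.  This section has two further
parameters, $\lambda>0$ and $\kappa\in[2,\ell]$.  In the end they will be
$\lambda=8\phi$ and $\kappa=\sqrt\ell$.  We set
\begin{equation}\label{eq:params}
\beta=\kappa\lambda,\qquad B=96\,\ell\kappa\,e^{6\ell/\kappa},
\end{equation}
and all operators $R_W$ have this rate $\beta$.

We will follow the walk for much longer than the time $1/\phi$ in which it
typically leaves $S$.  A seed is useful if a small but controlled part of the walk
stays inside.

\begin{definition}
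A vertex $u\in S$ is \emph{good for $S$} if
$(R_S^{2\ell}\one)(u)\ge\frac18e^{-2\ell/\kappa}$.
\end{definition}

One PageRank vector determines a region $U$.  Everything else is computed inside
that region.

\begin{algorithm}[H]
\caption*{\localalg$(G,u,\varsigma,\lambda,\kappa)$}
input: a graph $G$, a seed $u$, a target volume $\varsigma$, parameters
$\lambda,\kappa$.\\
output: a set $U$ and a function $h$ supported in $U$.
\begin{algorithmic}[1]
\State $\alpha\gets\lambda/(1+\lambda)$ and $\epsilon\gets1/(B\varsigma)$
\State compute $\widehat\pr$ as in Lemma~\ref{lem:pagerank}
\State $U\gets\{v:\widehat\pr(v)\ge2\epsilon d_v\}$
\State \Return $U$ and $h=R_U^\ell x_u$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dichotomy}
The set $U$ always has volume at most $B\varsigma$.  If $\vol(S)\le\varsigma$ and
$u$ is good for $S$, then at least one of the following holds:
\begin{enumerate}[label={\rm(\roman*)}]
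\item the function $h$ is $(\varsigma,\kappa\lambda)$-concentrated;
\item the set $W=S\cap U$ is nonempty and $\lambda_W\le23\lambda$.
\end{enumerate}
\end{theorem}

\subsection{Analysis of the localization algorithm}

We first check that good seeds are plentiful.  The argument for part (a) is that
of~\cite{ot}.

\begin{lemma}\label{lem:seeds}
Let $S$ be nonempty with $\vol(S)\le\varsigma$.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $\Phi(S)\le\lambda/8$, then the good vertices have volume at least
$\vol(S)/2$.
\item If $\lambda_S\le\lambda$, then some vertex is good.
\end{enumerate}
\end{lemma}

\begin{proof}
An eigenvalue of $\Delta_S$ that is at most $\lambda$ corresponds to an eigenvalue
of $R_S^{2\ell}$ that is at least $(1+1/\kappa)^{-2\ell}\ge e^{-2\ell/\kappa}$.

(a) Suppose that the set $A$ of vertices of $S$ that are not good has volume
greater than $\vol(S)/2$.  The unit vectors $y=\one_S/\|\one_S\|$ and
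$z=\one_A/\|\one_A\|$ then satisfy $\langle y,z\rangle>1/\sqrt2$.  Let $\Pi$
project onto the eigenspaces of $\Delta_S$ with eigenvalue at most $\lambda$.
Since $\En(y)=\Phi(S)\le\lambda/8$, we have $\|y-\Pi y\|^2\le1/8$.  Therefore
\[
\|\Pi z\|\ge\langle\Pi y,z\rangle>\frac1{\sqrt2}-\frac1{\sqrt8}=\frac1{\sqrt8}.
\]
As $R_S$ has nonnegative entries and is positive definite,
\[
\langle\one_A,R_S^{2\ell}\one\rangle\ge\langle\one_A,R_S^{2\ell}\one_A\rangle
\ge\tfrac18e^{-2\ell/\kappa}\vol(A).
\]
This contradicts the definition of $A$.

(b) Let $g\ge0$ be an eigenfunction for $\lambda_S$, scaled so that its maximum is
$g(u)=1$.  Then
$(R_S^{2\ell}\one)(u)\ge(R_S^{2\ell}g)(u)\ge e^{-2\ell/\kappa}$.
\qed\end{proof}

Next we show that confining the walk to $U$ costs little of the mass that stays
in $S$.

\begin{lemma}\label{lem:retained}
If $\vol(S)\le\varsigma$, $u$ is good for $S$, and $W=S\cap U$, then
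\[
\|R_W^{2\ell}x_u\|_1\ge\tfrac1{16}e^{-2\ell/\kappa}.
\]
In particular, $u\in W$.
\end{lemma}

\begin{proof}
Expanding $(\lambda+\Delta)^{-1}=((\beta+\Delta)-(\beta-\lambda))^{-1}$ as a
geometric series gives
\[
\lambda(\lambda+\Delta)^{-1}x_u
=\frac1\kappa\sum_{j\ge1}\Big(1-\frac1\kappa\Big)^{j-1}R_V^jx_u .
\]
All terms are nonnegative, and $1-1/\kappa\ge e^{-2/\kappa}$ because $\kappa\ge2$.
Outside $U$ the left side is less than $3\epsilon$.  Consequently
\begin{equation}\label{eq:outside}
(R_S^jx_u)(v)\le(R_V^jx_u)(v)\le\tau:=3\epsilon\kappa e^{4\ell/\kappa}
\qquad(v\notin U,\ 1\le j\le2\ell).
\end{equation}

Fix such a $j$ and let $z=(R_S-R_W)R_S^{j-1}x_u$.  We claim that $z\le\tau$
everywhere.  On $S\setminus W$ this is (\ref{eq:outside}), and outside $S$ we have
$z=0$.  For any $f$, both $g=R_Sf$ and $g=R_Wf$ satisfy $(1+\beta)g-Pg=\beta f$ on
$W$.  Hence $(1+\beta)z=Pz$ on $W$, so $z$ cannot attain a positive global maximum
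in $W$.  This proves the claim.

Now
\[
R_S^jx_u-R_W^jx_u=z+R_W\big(R_S^{j-1}x_u-R_W^{j-1}x_u\big).
\]
Since $R_W$ has nonnegative entries and $R_W\one\le\one$, induction gives
$R_S^jx_u-R_W^jx_u\le j\tau$.  Both functions are supported in $S$.  By
(\ref{eq:mass}) and (\ref{eq:params}),
\[
\|R_W^{2\ell}x_u\|_1\ge\tfrac18e^{-2\ell/\kappa}-2\ell\tau\varsigma
=\tfrac18e^{-2\ell/\kappa}-\frac{6\ell\kappa e^{4\ell/\kappa}}{B}
=\tfrac1{16}e^{-2\ell/\kappa}.
\]
If $u$ were not in $W$, the left side would be zero.
\qed\end{proof}

The last lemma converts slow decay of the norm into small energy.

\begin{lemma}\label{lem:decay}
Let $u\in A\subseteq V$ and $g_j=R_A^jx_u$.  For $0\le i<j$,
\[
\frac{\En(g_j)}{\|g_j\|^2}\le
\beta\bigg(\Big(\frac{\|g_i\|}{\|g_j\|}\Big)^{1/(j-i)}-1\bigg).
\]
\end{lemma}

\begin{proof}
Put $a_k=\langle x_u,R_A^kx_u\rangle>0$, so that $\|g_k\|^2=a_{2k}$.  From
$(\beta+\Delta_A)g_j=\beta g_{j-1}$ we get $\En(g_j)=\beta(a_{2j-1}-a_{2j})$.
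Since $R_A$ is positive definite, Cauchy--Schwarz gives
$a_k^2\le a_{k-1}a_{k+1}$.  Thus $a_{k-1}/a_k$ is nonincreasing in $k$, and
$a_{2j-1}/a_{2j}\le(a_{2i}/a_{2j})^{1/(2j-2i)}$.
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:dichotomy}]
Each $v\in U$ has $\pr_{\alpha,u}(v)\ge\epsilon d_v$, so
$\vol(U)\le1/\epsilon=B\varsigma$.  Now let $u$ be good for $S$.  By
Lemma~\ref{lem:retained}, $u\in W\subseteq U$.

Suppose first that $\|h\|^2\ge1/\varsigma$.  Then
$\|h\|_1^2\le1\le\varsigma\|h\|^2$ by (\ref{eq:mass}).  Apply
Lemma~\ref{lem:decay} with $A=U$, $i=0$ and $j=\ell$.  As $\|x_u\|\le1$, we obtain
\[
\frac{\En(h)}{\|h\|^2}\le\beta\big(\varsigma^{1/(2\ell)}-1\big)
\le\beta(\sqrt e-1)\le\kappa\lambda .
\]
So (i) holds.

Suppose instead that $\|h\|^2<1/\varsigma$, and let $g_j=R_W^jx_u$.  Since
$0\le g_\ell\le h$, we have $\|g_\ell\|<\varsigma^{-1/2}$.  On the other hand,
$g_{2\ell}$ is supported in a set of volume at most $\varsigma$.  By
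Cauchy--Schwarz and Lemma~\ref{lem:retained},
\[
\|g_{2\ell}\|\ge\varsigma^{-1/2}\|g_{2\ell}\|_1
\ge\tfrac1{16}e^{-2\ell/\kappa}\varsigma^{-1/2}.
\]
The powers of $\varsigma$ cancel in the ratio of these two norms.  Using
$\log16<3$ and $\kappa\le\ell$, we find
$(\|g_\ell\|/\|g_{2\ell}\|)^{1/\ell}\le e^{5/\kappa}$.  Lemma~\ref{lem:decay} with
$A=W$, $i=\ell$ and $j=2\ell$ gives
\[
\lambda_W\le\kappa\lambda\big(e^{5/\kappa}-1\big)\le23\lambda,
\]
because $e^s-1\le4.5s$ for $0\le s\le5/2$.  So (ii) holds.
\qed\end{proof}

\begin{remark}
The guarantee of~\cite{ot,kl} loses both a factor $\sqrt\kappa$ in the Cheeger
ratio and a factor $\varsigma^{O(1/\kappa)}$ in the volume.
Theorem~\ref{thm:dichotomy} shows that on each instance only one of the two losses
is needed.  In case (i) the volume is right.  In case (ii) we have
$\lambda_U\le23\lambda$, so with $\lambda=8\phi$ a sweep over the first
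eigenfunction of $\Delta_U$ finds $T\subseteq U$ with
$|\partial(T)|\le20\sqrt\phi\,\vol(T)$.
\end{remark}

\section{Finding Good Cuts with a Random Preference Vector}
\label{sec:cuts}

In case (ii) we know that $U$ contains a small set with a small Dirichlet
eigenvalue, but we do not know where.  We replace the seed by Gaussian noise on
all of $U$, remove the high frequencies, and sweep over the absolute value of the
result.

Suppose that $\vol(U)\le B\varsigma$, where in this section $B\ge1$ may be
arbitrary, and let $\mu>0$.  Set
\[
\gamma=\frac\delta{40},\qquad b=\frac{6\mu}\gamma,\qquad
\eta=\min\Big(\frac\gamma4,\sqrt{\frac b{4\varsigma}}\Big),\qquad
N=\Big\lceil8\log\frac1\eta\Big\rceil,\qquad
p=\Big\lceil\frac2\gamma\log\frac{4B^2}\gamma\Big\rceil,
\]
and define
\[
q(s)=\sum_{N/2\le i\le N}\binom Nis^i(1-s)^{N-i},\qquad
Q=b(b+\Delta_U)^{-1}.
\]

\begin{algorithm}[H]
\caption*{\randalg$(G,U,\varsigma,\mu)$}
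input: a graph $G$, a set $U$, a target volume $\varsigma$, an eigenvalue bound
$\mu$.\\
output: a random function $f$ supported in $U$.
\begin{algorithmic}[1]
\State for each $v\in U$, draw an independent Gaussian $\xi(v)$ with mean $0$ and
variance $1/d_v$
\State \Return $f=q(Q)\xi$
\end{algorithmic}
\end{algorithm}

By (\ref{eq:resolvent}), $f$ is a signed combination, over temperatures, of
degree-normalized heat kernel pagerank vectors on $U$ with one random preference
vector.

\begin{theorem}\label{thm:gaussian}
Suppose that $\vol(U)\le B\varsigma$ and that some nonempty $W\subseteq U$ has
$\vol(W)\le\varsigma$ and $\lambda_W\le\mu$.  Then, with probability at least
$\gamma^216^{-p}$, the function $F=|f|^p$ is
\[
\big((1+\delta/4)\varsigma,\ 24p\mu/\gamma^2\big)\text{-concentrated}
\]
and $\max_vf(v)^2\ge1/(2\varsigma)$.
\end{theorem}

The functions $F$ and $|f|$ have the same segments, so the power is never
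computed.

To prove the theorem we first describe the covariance of $f$.  Let $e_i$ be an
orthonormal basis of eigenfunctions of $\Delta_U$, with eigenvalues
$\theta_i\in[0,2]$, and put $q_i=q(b/(b+\theta_i))$.  Then
$f=\sum_iq_i\xi_ie_i$, where the $\xi_i=\langle\xi,e_i\rangle$ are independent
standard Gaussians.  The value $q(s)$ is a binomial tail probability.  So
$0\le q_i\le1$, and Hoeffding's inequality, with $e^{-N/8}\le\eta$, gives
\begin{equation}\label{eq:filter}
q_i\ge1-\eta\ \text{ if }\theta_i\le b/3,\qquad
q_i\le\eta\ \text{ if }\theta_i\ge3b .
\end{equation}
For $v,w\in U$, write
\[
K(v,w)=\Cov(f(v),f(w))=\sum_iq_i^2e_i(v)e_i(w),\qquad\sigma_v^2=K(v,v).
\]
Orthonormality yields
\begin{equation}\label{eq:isotropy}
\sum_{w\in U}d_wK(v,w)^2=\sum_iq_i^4e_i(v)^2\le\sigma_v^2 .
\end{equation}
Finally, let $M=(2p-1)!!$ be the $2p$-th moment of a standard Gaussian, and let
$Z=\sum_{v\in U}d_v\sigma_v^{2p}$.  Then $\E\|F\|^2=MZ$.

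The set $W$ is used only in the next lemma.

\begin{lemma}\label{lem:Z}
$Z\ge(1-\gamma)^p\varsigma^{1-p}$.
\end{lemma}

\begin{proof}
Let $g$ be supported in $W$ with $\|g\|=1$ and $\En(g)\le\mu$.  The eigenvalues
above $b/3=2\mu/\gamma$ carry at most $\gamma/2$ of $\|g\|^2$.  By Cauchy--Schwarz
and (\ref{eq:filter}),
\[
\sum_{v\in W}d_v\sigma_v^2\ge\E\langle g,f\rangle^2
=\sum_iq_i^2\langle g,e_i\rangle^2\ge(1-\eta)^2(1-\gamma/2)\ge1-\gamma .
\]
By H\"older's inequality, the left side is at most $\varsigma^{1-1/p}Z^{1/p}$.
\qed\end{proof}

Taking the $p$-th power increases the relative energy only by a factor of
order $p$.

\begin{lemma}\label{lem:energy}
$\E\,\En(F)\le4pb\,MZ$.
\end{lemma}

\begin{proof}
We use the Stroock--Varopoulos inequality, which we reprove.  For real $y\ge z$,
Cauchy--Schwarz gives
\[
(|y|^p-|z|^p)^2\le\Big(\int_z^yp|s|^{p-1}ds\Big)^2
\le\frac{p^2}{2p-1}(y-z)(y^{2p-1}-z^{2p-1}).
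\]
Summing over edges, we get $\En(F)\le p\langle f^{2p-1},\Delta_Uf\rangle$.

The variables $f(v)$ and $(\Delta_Uf)(v)$ are centered and jointly Gaussian.
Hence
\[
\E\big[f(v)^{2p-1}(\Delta_Uf)(v)\big]
=M\sigma_v^{2p-2}\Cov\big(f(v),(\Delta_Uf)(v)\big).
\]
By (\ref{eq:filter}) and $\sum_ie_i(v)^2=1/d_v\le1$, this covariance is
\[
\sum_i\theta_iq_i^2e_i(v)^2\le3b\sigma_v^2+2\eta^2 .
\]
H\"older's inequality, Lemma~\ref{lem:Z} and $B^{1/p}\le e^{\gamma/2}$ show that
\[
\sum_{v\in U}d_v\sigma_v^{2p-2}\le Z\Big(\frac{B\varsigma}Z\Big)^{1/p}
\le Z\,\frac{B^{1/p}\varsigma}{1-\gamma}\le2\varsigma Z .
\]
Altogether, $\E\,\En(F)\le pMZ(3b+4\eta^2\varsigma)\le4pb\,MZ$.
\qed\end{proof}

The same power concentrates $F$ on volume close to $\varsigma$.  It suppresses
vertices of low variance and pairs that are weakly correlated, and
(\ref{eq:isotropy}) limits the remaining pairs.

\begin{lemma}\label{lem:l1}
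$\E\|F\|_1^2\le(1+6\gamma)\varsigma\,MZ$.
\end{lemma}

\begin{proof}
We have $\E\|F\|_1^2=\sum_{v,w\in U}d_vd_w\E|f(v)f(w)|^p$.  By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E|f(v)f(w)|^p\le M\sigma_v^p\sigma_w^p,\qquad
\sum_{v\in U}d_v\sigma_v^p\le\sqrt{B\varsigma Z}.
\end{equation}
Let $H=\{v\in U:\sigma_v^2\ge(1-\gamma)^2/\varsigma\}$.  For $v,w\in H$ let
$c_{vw}=K(v,w)/(\sigma_v\sigma_w)$.  We divide the ordered pairs into three
classes.

\emph{Pairs with a vertex outside $H$.}  By Lemma~\ref{lem:Z},
\[
\sum_{v\in U\setminus H}d_v\sigma_v^p\le B\varsigma(1-\gamma)^p\varsigma^{-p/2}
\le Be^{-\gamma p/2}\sqrt{\varsigma Z}.
\]
By (\ref{eq:cs}), these pairs contribute at most
$2B^{3/2}e^{-\gamma p/2}\varsigma MZ$.

\emph{Pairs in $H$ with $|c_{vw}|\le1-\gamma$.}  Let
$y_\pm=\frac12(f(v)/\sigma_v\pm f(w)/\sigma_w)$.  These are centered Gaussians
with variances $(1\pm c_{vw})/2\le1-\gamma/2$.  Since
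$f(v)f(w)=\sigma_v\sigma_w(y_+^2-y_-^2)$,
\[
\E|f(v)f(w)|^p\le\sigma_v^p\sigma_w^p\,\E\big(y_+^{2p}+y_-^{2p}\big)
\le2e^{-\gamma p/2}M\sigma_v^p\sigma_w^p .
\]
By (\ref{eq:cs}), these pairs contribute at most $2Be^{-\gamma p/2}\varsigma MZ$.

\emph{Pairs in $H$ with $|c_{vw}|>1-\gamma$.}  For fixed $v\in H$, inequality
(\ref{eq:isotropy}) gives $\sum_{w\in H}d_w\sigma_w^2c_{vw}^2\le1$.  So the
vertices $w$ paired with $v$ in this class have volume at most
$(1-\gamma)^{-4}\varsigma$.  The class is symmetric, and
$\sigma_v^p\sigma_w^p\le(\sigma_v^{2p}+\sigma_w^{2p})/2$.  Hence it contributes at
most $(1-\gamma)^{-4}\varsigma MZ$.

By the choice of $p$, the first two contributions add up to at most
$\gamma\varsigma MZ$.  Since $\gamma\le1/40$, we have
$(1-\gamma)^{-4}\le1+5\gamma$, and the lemma follows.
\qed\end{proof}

It remains to obtain both bounds from the same sample.

\begin{proof}[Theorem~\ref{thm:gaussian}]
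Put $X=\|F\|^2$ and
\[
Y=X-\frac{\|F\|_1^2}{(1+10\gamma)\varsigma}-\frac{\gamma\,\En(F)}{4pb}.
\]
By Lemmas~\ref{lem:energy} and~\ref{lem:l1},
\[
\E Y\ge\Big(\frac{4\gamma}{1+10\gamma}-\gamma\Big)MZ\ge2\gamma MZ .
\]
By Minkowski's inequality,
\[
\E X^2\le(4p-1)!!\,Z^2=\binom{4p}{2p}\binom{2p}{p}^{-1}M^2Z^2\le16^pM^2Z^2 .
\]
Let $\mathcal A$ be the event that $Y\ge\gamma MZ$.  Since $Y\le X$,
\[
\gamma MZ\le\E[X\one_{\mathcal A}]\le\sqrt{\P(\mathcal A)\,\E X^2},
\]
and so $\P(\mathcal A)\ge\gamma^216^{-p}$.

On $\mathcal A$ we have $Y>0$, so each of the two terms subtracted from $X$ is
less than $X$.  As $10\gamma=\delta/4$ and $4pb/\gamma=24p\mu/\gamma^2$, this is
the stated concentration.  On $\mathcal A$ we also have
\[
B\varsigma\max_vf(v)^{2p}\ge X\ge\gamma Z\ge\gamma(1-\gamma)^p\varsigma^{1-p}.
\]
Since $(\gamma/B)^{1/p}\ge e^{-\gamma/2}$, this gives
$\max_vf(v)^2\ge1/(2\varsigma)$.
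\qed\end{proof}

\subsection{The local clustering algorithm}
\label{sec:alg}

The algorithm does not need to know which case of Theorem~\ref{thm:dichotomy}
holds.  It sweeps over both kinds of vector and keeps the best set.

\begin{algorithm}[H]
\caption*{\clusteralg$(G,u,\varsigma,\phi)$}
input: a graph $G$, a seed $u$, a target volume $\varsigma$, a target ratio
$\phi\le1$.\\
output: a set $T$ with $\vol(T)\le(1+\delta)\varsigma$, or \texttt{FAIL}.
\begin{algorithmic}[1]
\If{$\phi<1/\varsigma$}
  \State search from $u$, stopping if the volume reached exceeds $\varsigma$
  \State \Return the component of $u$ if its volume is at most $\varsigma$, and
  \texttt{FAIL} otherwise
\EndIf
\State $\lambda\gets8\phi$ and $\kappa\gets\sqrt\ell$
\State $(U,h)\gets$ \localalg$(G,u,\varsigma,\lambda,\kappa)$, and sweep over $|h|$
\For{$\lceil3\gamma^{-2}16^p\rceil$ independent trials}
  \State $f\gets$ \randalg$(G,U,\varsigma,23\lambda)$, and sweep over $|f|$
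\EndFor
\State \Return a segment of least Cheeger ratio among the nonempty segments of
volume at most $(1+\delta)\varsigma$, or \texttt{FAIL} if there is none
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1]$, and let $2\le\varsigma\le\vol(G)/4$ and $0\le\phi\le1$.
Let $S$ be any nonempty set with $\vol(S)\le\varsigma$ and $\Phi(S)\le\phi$.
There is a subset $S'\subseteq S$ with $\vol(S')\ge\vol(S)/2$ such that, for every
$u\in S'$, with probability at least $9/10$ the algorithm \clusteralg\ returns a
set $T$ with
\[
\vol(T)\le(1+\delta)\varsigma\qquad\text{and}\qquad
\Phi(T)\le C\delta^{-3}\sqrt\phi\,\log^{1/4}\varsigma ,
\]
where $C$ is an absolute constant.

For every seed, the algorithm uses at most one PageRank computation and
$\varsigma e^{O(\sqrt{\log\varsigma})}$ further operations in expectation.  Its
total expected running time is $\varsigma^{1+o(1)}/\max(\phi,1/\varsigma)$.  In
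the model of Lemma~\ref{lem:pagerank}(b) it is $\varsigma^{1+o(1)}$.
\end{theorem}

\begin{proof}
If $\phi<1/\varsigma$, then $|\partial(S)|<1$.  So $S$ is a union of components,
and for every $u\in S$ the search returns a set of Cheeger ratio $0$ in time
$O(\varsigma)$.  Assume from now on that $\phi\ge1/\varsigma$.

\emph{Correctness with exact linear solves.}
Let $S'$ be the set of good vertices.  Lemma~\ref{lem:seeds}(a) bounds its volume.
With $\kappa=\sqrt\ell$, equation (\ref{eq:params}) gives
$\log B=6\kappa+\log(96\kappa^3)$.  Hence $p\le C_1\delta^{-2}\kappa$, where
$C_1,C_2$ denote absolute constants.  Put
\[
r=\max\big(\kappa\lambda,\ 24\cdot23\,p\lambda/\gamma^2\big)
\le C_2\,\delta^{-4}\phi\sqrt{\log\varsigma}.
\]
Let $u\in S'$.  In case (i) of Theorem~\ref{thm:dichotomy}, the function $h$ is
$(\varsigma,r)$-concentrated.  In case (ii), Theorem~\ref{thm:gaussian} applies
with $\mu=23\lambda$.  Then, with probability at least $1-e^{-3}$, some trial
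yields a $((1+\delta/4)\varsigma,r)$-concentrated function $|f|^p$.  In both cases
Lemma~\ref{lem:sweep} provides a segment of volume at most $(1+\delta)\varsigma$
and Cheeger ratio at most $(4/\delta)\sqrt{2r}$.

\emph{Approximate linear solves.}
After its rows are multiplied by the degrees, each of $\beta+\Delta_U$ and
$b+\Delta_U$ is a symmetric diagonally dominant matrix with $O(\vol(U))$ nonzero
entries.  Since $\beta,b\ge1/\varsigma$, both operators have condition number at
most $1+2\varsigma$ with respect to $\|\cdot\|$.  So for any constant $c$,
Lemma~\ref{lem:solver} applies $R_U$ or $Q$ with relative error $\varsigma^{-c}$
in expected time $B\varsigma\polylog\varsigma$.

We compute $h$ by $\ell$ applications of the contraction $R_U$.  We compute $f$ as
a combination of $\xi,Q\xi,\dots,Q^N\xi$.  Here $N=O(\log\varsigma)$, and the
absolute values of the coefficients of $q$ add up to at most
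$3^N=\varsigma^{O(1)}$.  Since $\E\|\xi\|^2=|U|$ and there are $\varsigma^{O(1)}$
trials, with probability at least $0.99$ every trial has
$\|\xi\|\le\varsigma^{O(1)}$.  Thus for any constant $c'$ we can choose $c$ so
that $h$ and all the functions $f$ are computed with entrywise error at most
$\varsigma^{-c'}$.

In case (i) we may assume $\|h\|\ge\varsigma^{-1/2}$, since otherwise the proof of
Theorem~\ref{thm:dichotomy} gives (ii).  In a successful trial,
$\max_v|f(v)|\ge(2\varsigma)^{-1/2}$.  Also $p$ and $\vol(U)$ are at most
$\varsigma^{O(1)}$.  Let $F$ be the concentrated function, $h$ or $|f|^p$, and let
$\tilde F$ be $|\tilde h|$ or $|\tilde f|^p$ for the computed vector.  It follows
that $\|\tilde F-F\|\le\zeta\|F\|$, where $\zeta$ is any inverse power of
$\varsigma$ that we choose.  Therefore
\[
\|\tilde F\|\ge(1-\zeta)\|F\|,\quad
\|\tilde F\|_1\le\|F\|_1+\zeta\sqrt{B\varsigma}\,\|F\|,\quad
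\En(\tilde F)^{1/2}\le\En(F)^{1/2}+\sqrt2\,\zeta\|F\|.
\]
As $r\ge1/\varsigma$, a small enough $\zeta$ makes $\tilde F$
$((1+\delta/2)\varsigma,2r)$-concentrated.  Lemma~\ref{lem:sweep} still applies
and gives $\Phi(T)\le8\sqrt r/\delta$, which is the stated bound.  The probability
of failure is at most $e^{-3}+0.01<1/10$.

\emph{Running time.}
For every seed, $\vol(U)\le B\varsigma$.  Reading the edges at $U$, each solve and
each sweep cost $B\varsigma\polylog\varsigma$.  There are
$O(16^p\log\varsigma)$ solves and sweeps.  Both $B$ and $16^p$ are
$e^{O(\sqrt{\log\varsigma})}$, which gives the bound on the further operations.
The PageRank computation has $1/\epsilon=B\varsigma=\varsigma^{1+o(1)}$ and
$1/\alpha=O(1/\phi)$.  Lemma~\ref{lem:pagerank} gives the two totals.
\qed\end{proof}

Trying random seeds gives a global algorithm for small-set expansion.

\begin{corollary}
Suppose that $G$ has a nonempty set $S$ with $\vol(S)\le\varsigma$ and
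$\Phi(S)\le\phi$, where $0<\phi\le1$.  With probability at least $4/5$ one can
find, without being given a seed, a set of volume at most $(1+\delta)\varsigma$
and Cheeger ratio $O(\sqrt\phi\,\log^{1/4}\varsigma)$.  The expected time is
$m^{1+o(1)}/\phi$, or $m^{1+o(1)}$ in the model of Lemma~\ref{lem:pagerank}(b).
\end{corollary}

\begin{proof}
For each $k\in\{\varsigma,\varsigma/2,\varsigma/4,\dots\}$ with $k\ge2$, draw
$\lceil24\vol(G)/k\rceil$ seeds with probability proportional to degree, and run
\clusteralg\ from each with target volume $k$.  Keep the best output.  The least
such $k$ with $k\ge\vol(S)$ satisfies $\vol(S)\ge k/4$.  For this $k$ the set $S'$
has volume at least $k/8$, so it contains a drawn seed with probability at least
$1-e^{-3}$.  Theorem~\ref{thm:main} applies to that seed, and summing its time
bounds over all runs gives the total.
\qed\end{proof}

The \emph{spectral profile} of $G$ is
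$\Lambda(\varsigma)=\min\{\lambda_S:0<\vol(S)\le\varsigma\}$.  The approximation
factor $O(\log(\vol(G)/\varsigma))$ of~\cite{rst} is of order $\log n$ in the
worst case.  The next result lowers this to $O(\sqrt{\log n})$.

\begin{corollary}
In randomized polynomial time one can find a set $T$ with
$\vol(T)\le(1+\delta)\varsigma$ and
$\lambda_T=O(\sqrt{\log\varsigma})\cdot\Lambda(\varsigma)$.
\end{corollary}

\begin{proof}
If some component has volume at most $\varsigma$, return it.  Otherwise every
nonempty set of volume at most $\varsigma$ has Cheeger ratio at least
$1/\varsigma$.  The last step in the proof of Lemma~\ref{lem:sweep} then gives
$\Lambda(\varsigma)\ge1/(2\varsigma^2)$.  Also $\Lambda(\varsigma)\le1$, as a
single vertex has Dirichlet eigenvalue $1$.

Run \localalg\ and the trials of \randalg\ as in \clusteralg, for every seed and
every $\lambda=2^{-i}$ in $[1/(2\varsigma^2),1]$.  Solve the linear systems by
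Gaussian elimination.  From each sweep keep the largest segment of volume at most
$(1+\delta)\varsigma$.

Let $S$ attain $\Lambda(\varsigma)$.  One of the values of $\lambda$ lies in
$[\lambda_S,2\lambda_S]$, and for it Lemma~\ref{lem:seeds}(b) supplies a good
seed.  By Theorems~\ref{thm:dichotomy} and~\ref{thm:gaussian}, with probability at
least $1-e^{-3}$ that run sweeps over a
$((1+\delta/4)\varsigma,O(\lambda\sqrt{\log\varsigma}))$-concentrated function.
The segment kept from this sweep contains the set $T'$ of Lemma~\ref{lem:sweep},
so its Dirichlet eigenvalue is $O(\lambda\sqrt{\log\varsigma})$.  Return a kept
segment whose Dirichlet eigenvalue is within a factor $2$ of the least.
\qed\end{proof}

\end{document}
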